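# Control Error Estimates for Unregularized Sparse Parabolic Control Problems with Singular Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove error estimates for the controls in the finite element approximation of a sparse control problem for a semilinear heat equation without Tikhonov term. We assume smooth data and a second-order sufficient condition, but nothing about the level sets of the adjoint state, so singular arcs are allowed. On uniformly refined meshes with constant time step $ch^2\le\tau\le Ch$, piecewise linear controls, and the nodal averages of piecewise constant controls, converge in $L^1$ with a small positive order. Inside the singular arcs, away from the faces of the coarse mesh, the local error is $O(h|\log h|)$. On general quasi-uniform meshes, convergence can fail. If the sparsity weight is zero or the equation is linear with constant coefficients, a change of the discrete target restores it.

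**Keywords:** Optimal Control, Sparse Controls, Singular Arcs, Semilinear Parabolic Equations, Finite Element Approximation

**MSC 2020:** 49M25, 49K20, 65M60

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $1\le d\le3$, be a bounded convex polytope with boundary $\Gamma$, and set $I=(0,T)$, $Q=\Omega\times I$ and $\Sigma=\Gamma\times I$. We are concerned with the problem

$$\min_{u\in U_{\rm ad}}J(u):=\frac12\int_Q(y_u-y_d)^2\,dx\,dt+\mu\|u\|_{L^1(Q)},\tag{P}$$

where $\mu\ge0$ and $U_{\rm ad}=\{u\in L^\infty(Q):u_{\min}\le u\le u_{\max}\}$. The bounds $u_{\min}<u_{\max}$ are real numbers, with $u_{\min}<0<u_{\max}$ if $\mu>0$. The state $y_u$ solves

$$\partial_ty-\Delta y+f(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega.\tag{1.1}$$

Casas and Mateos [8] proved that a second-order sufficient condition at a local solution $\bar u$ gives an error estimate for the states. For the controls, they also require that the adjoint state $\bar\varphi$ satisfies, for some $\gamma>0$,

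$$\operatorname{meas}\{\,||\bar\varphi|-\mu|\le\varepsilon\,\}\le C\varepsilon^\gamma\quad\text{for all }\varepsilon>0.\tag{H}$$

This is a hypothesis on the unknown solution, and it forces $\bar u$ to take only the values $u_{\min}$, $0$ and $u_{\max}$. It excludes singular arcs, that is, regions where $|\bar\varphi|=\mu$ and $\bar u$ takes intermediate values. Such regions occur for very simple data; see Section 5.

The control estimates in [7, 9–11] rest on hypotheses of the same kind. In [15, 16], these are replaced by growth conditions, but the estimates still concern bang-bang controls. Singular arcs are admitted in [21, 22], with a positive Tikhonov parameter and under both a source condition and a measure condition. For ordinary differential equations, controls with a given bang-singular-bang structure are treated in [13]. We know of no published result on strong convergence of the discrete controls for the unregularized problem (P) in the presence of singular arcs.

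The obstacle is one of scale. Recovering a discrete control from its state costs a factor $h^{-2}$, while the state error is in general no smaller than $h^2+\tau$. We show that, on a singular arc, the discrete optimal state is much closer than that to an explicit discrete function.

We assume smooth $f$ and $y_d$, the second-order condition of [8], and $ch^2\le\tau\le Ch$. Let $\tilde u_\sigma$ be the discrete optimal control if the controls are piecewise linear, and its nodal average if they are piecewise constant. The results are as follows.

1. On uniformly refined meshes with constant time step, $\|\tilde u_\sigma-\bar u\|_{L^1(Q)}$ is bounded by a positive power of $h$ (Theorem 4.5). Nothing is assumed about the singular arcs or their junctions with the rest of $Q$.
2. On the same spatial meshes, locally inside the singular arcs and away from the coarse faces,
$$\tilde u_\sigma=\bar u+\frac{\tau_{j-1}-\tau_j}{2\tau_j}\,\partial_t\bar y+O(h|\log h|)$$
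in $L^2$, provided that the ratios of consecutive time steps are close to one (Theorem 4.6). Hence even a slight alternation of the step size destroys convergence where $\partial_t\bar y\neq0$.
3. Neither the condition on the spatial mesh nor the averaging of piecewise constant controls can be dropped (Section 5). However, if $\mu=0$ or $\partial f/\partial y$ is constant, replacing $y_d$ by a Ritz projection gives the global estimate on all quasi-uniform meshes (Theorem 4.5).

The global exponent is small, and we do not claim that it is sharp. Compared with [8], we need more regular data and treat only the Laplacian.

Several ideas are borrowed. The vanishing of solutions of higher-order equations is proved by local energy estimates, in the spirit of Bernis [2]. Our use of translations follows Frehse [14], and the measure estimate is a mean porosity argument as in Koskela and Rohde [17]. The discrete analysis combines exponential weights [1] with superapproximation [20].

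## 2 Results about the Continuous Problem

We write $f_y$, $f_{yy}$ for derivatives with respect to $y$ and often omit the arguments $(x,t)$. We make the following assumptions.

**(A1)** $f\in W^{4,\infty}(Q\times(-M,M))$ for every $M>0$, and $f_y$ is bounded from below.

**(A2)** $y_d\in W^{3,\infty}(Q)$, and $y_0\in H^1_0(\Omega)$ is Hölder continuous in $\bar\Omega$.

The scalar product and norm of $L^2(Q)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. We set $L=\partial_t-\Delta$, $L^*=-\partial_t-\Delta$, $j(u)=\|u\|_{L^1(Q)}$ and $F=J-\mu j$. The adjoint state $\varphi_u$ solves $L^*\varphi+f_y(y_u)\varphi=y_u-y_d$ with zero boundary and final values. By [8, Section 2], $F'(u)v=(\varphi_u,v)$, and there is $\beta\in(0,1]$ such that

$$y_u\text{ and }\varphi_u\text{ are bounded in }C^{\beta,\beta/2}(\bar Q)\cap H^1(Q),\text{ uniformly for }u\in U_{\rm ad}.\tag{2.1}$$

Fix a local solution $\bar u$ with state $\bar y$ and adjoint state $\bar\varphi$, and denote points of $Q$ by $\xi=(x,t)$. The first-order condition says that

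$$\bar u(\xi)\text{ minimizes }v\mapsto\bar\varphi(\xi)v+\mu|v|\text{ on }[u_{\min},u_{\max}].\tag{2.2}$$

We choose a representative of $\bar u$ for which this holds everywhere. For $p\in\{-\mu,\mu\}$, let $[a,b]$ be the set of minimizers of $pv+\mu|v|$ on $[u_{\min},u_{\max}]$. It is $[u_{\min},0]$ if $p>0$, $[0,u_{\max}]$ if $p<0$, and $[u_{\min},u_{\max}]$ if $\mu=0$. Then

$$\bar\varphi(\xi)>\bar\varphi(\xi')\Rightarrow\bar u(\xi)\le\bar u(\xi'),\qquad\bar u\le a\text{ where }\bar\varphi>p,\qquad\bar u\ge b\text{ where }\bar\varphi<p.\tag{2.3}$$

Moreover, $a\le\bar u\le b$ where $\bar\varphi$ is close to $p$.

Let $z_v$ solve $Lz+f_y(\bar y)z=v$ with zero boundary and initial values. Then

$$F''(\bar u)v^2=\int_Qkz_v^2\,dx\,dt,\qquad k:=1-\bar\varphi f_{yy}(\bar y).$$

The cone $C^\varsigma_{\bar u}$ of [6, 8] consists of the functions $v\in L^2(Q)$ such that:

- $v\ge0$ where $\bar u=u_{\min}$, and $v\le0$ where $\bar u=u_{\max}$;
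- $v=0$ where $||\bar\varphi|-\mu|>\varsigma$, and $\bar\varphi v\le0$ where $|\bar\varphi|=\mu$ and $\bar u=0$;
- $J'(\bar u;v)\le\varsigma\|z_v\|_{L^1(Q)}$.

Our only hypothesis on $\bar u$, in force throughout the paper, is that there are $\delta,\varsigma>0$ with

$$F''(\bar u)v^2\ge\delta\|z_v\|^2\quad\text{for all }v\in C^\varsigma_{\bar u}.\tag{2.4}$$

By [6, Theorem 3.1], there are then $c,\varepsilon>0$ such that

$$J(\bar u)+c\|y_u-\bar y\|^2\le J(u)\quad\text{for all }u\in U_{\rm ad}\text{ with }\|y_u-\bar y\|_{L^\infty(Q)}<\varepsilon.\tag{2.5}$$

If $f$ is affine in $y$, then (2.4) is automatic and (2.5) holds for every $\varepsilon$.

We use the parabolic distance $|\xi|=\max\{|x|,|t|^{1/2}\}$ and the cylinders $Q_r(\xi)=\{\xi':|\xi'-\xi|<r\}$. Their measure is proportional to $r^n$, where $n=d+2\le5$. The mean of $v$ over $E$ is $\langle v\rangle_E$. For interior $W^{2,1}_q$ and Schauder estimates and for Campanato's criterion, we refer to [18].

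Let $V=\{u_{\min},0,u_{\max}\}$ if $\mu>0$, and $V=\{u_{\min},u_{\max}\}$ if $\mu=0$. Let $Z$ be the set of points of $Q$ having no neighborhood in which $\bar u$ is almost everywhere equal to a single element of $V$. By (2.2), $|\bar\varphi|=\mu$ on $Z$. We first derive a strict Legendre–Clebsch condition there.

**Lemma 2.1.** *We have $k\ge\delta$ on $Z$.*

*Proof.* Let $\xi_0\in Z$ and $p=\bar\varphi(\xi_0)$. Let $T_\rho$ be the convex cone of bounded functions $v$ that vanish outside $Q_\rho(\xi_0)$, with $v\ge0$ where $\bar u=a$ and $v\le0$ where $\bar u=b$. For small $\rho$, these functions satisfy the pointwise conditions defining $C^\varsigma_{\bar u}$, and $J'(\bar u;v)=(\bar\varphi-p,v)$.

Both $\{\bar u<b\}$ and $\{\bar u>a\}$ meet $Q_\rho(\xi_0)$ in sets of positive measure. Hence there is $v_\rho\in T_\rho$ with zero integral and $\|z_{v_\rho}\|=1$. Let $\chi_\rho$ be a standard cut-off function for $Q_\rho(\xi_0)$ in $Q_{2\rho}(\xi_0)$. If $\phi$, $\nabla\phi$ and $L^*\phi$, as well as $\partial_t\phi$, are bounded near $\xi_0$, then

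$$(\phi,v_\rho)=\big((L^*+f_y(\bar y))[\chi_\rho(\phi-\phi(\xi_0))],z_{v_\rho}\big)=O(\rho^{n/2-1})\to0.$$

Taking $\phi=\bar\varphi$ gives $J'(\bar u;v_\rho)\to0$. Taking solutions of the adjoint equation with smooth right-hand sides gives $z_{v_\rho}\rightharpoonup0$ in $L^2(Q)$.

If $\chi$ is smooth and vanishes near $\xi_0$, then $L(\chi z_{v_\rho})$ is bounded in $L^2(I;H^{-1}(\Omega))$ as $\rho\to0$. By compactness, $\chi z_{v_\rho}\to0$ in $L^2(Q)$. Thus $z_{v_\rho}^2$ concentrates at $\xi_0$, so that $\|z_{v_\rho}\|_{L^1(Q)}\to0$ and $F''(\bar u)v_\rho^2\to k(\xi_0)$.

Now let $v^*$ be the characteristic function of $\{\bar u<b\}\cap Q_{\rho_0}(\xi_0)$. Testing its equation with a fixed cut-off function gives $\|v^*\|_{L^1(Q)}\le C\|z_{v^*}\|_{L^1(Q)}$, with $C$ independent of $\rho_0$. We can therefore fix $\rho_0$ so small that $J'(\bar u;v^*)<\varsigma\|z_{v^*}\|_{L^1(Q)}$. For each $\theta>0$, it follows that $v_\rho+\theta v^*\in C^\varsigma_{\bar u}$ when $\rho$ is small. Insert this function in (2.4), let $\rho\to0$, and then let $\theta\to0$. □

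The adjoint state satisfies a fourth-order equation whose right-hand side contains the control. The next lemma concerns such equations. It matters that its constants do not depend on the size of the right-hand side. We fix $\lambda=9/10$ and write $Q_\rho=Q_\rho(0)$.

**Lemma 2.2.** *Let $v$ be continuous in $Q_1$, with $|v|\le1$ and with $v$, $L^*v$ locally in $W^{2,1}_2$. Suppose that a representative $\Phi$ of $LL^*v$ satisfies*

$$v(\xi)>v(\xi')\ \Rightarrow\ \Phi(\xi)-\Phi(\xi')\le|\xi-\xi'|^\lambda.\tag{2.6}$$

*There are constants $C_1$, $C_2$, depending only on $d$, with the following properties.*

(A) *$|v(\xi)-v(\xi')|\le C_1|\xi-\xi'|^{1/15}$ for $\xi,\xi'\in Q_{1/2}$.*

(B) *If $v\Phi\le-C_2|v|$ in $Q_1$, then $v=0$ in $Q_{1/2}$.*

*Proof.* Let $Q'\Subset Q''$ be concentric cylinders and let $\chi$ be a cut-off function for $Q'$ in $Q''$. For any $w$ as regular as $v$, we have

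$$|L^*(\chi^4w)-\chi^4L^*w|\le C\chi^2(\chi|\nabla w|+|w|).$$

Testing $L^*w$ with $\chi^2w$ gives, with norms in $L^2(Q'')$,

$$\|\chi\nabla w\|^2\le C\|\chi^2L^*w\|\|w\|+C\|w\|^2.$$

Therefore $\int\chi^4w\,LL^*w=\int L^*w\,L^*(\chi^4w)\ge\frac14\|\chi^2L^*w\|^2-C\|w\|^2$. Since $\|\chi^2w\|_{W^{2,1}_2}\le C\|L^*(\chi^2w)\|$, we obtain

$$c\|w\|^2_{W^{2,1}_2(Q')}\le\int\chi^4w\,LL^*w+C\|w\|^2_{L^2(Q'')}.\tag{2.7}$$

(A) Testing $\Phi$ with a nonnegative bump function shows that $\{\Phi\le C_0\}$ is nonempty for some $C_0=C_0(d)>0$. Let $m$ be the infimum of $v$ on this set. Where $v<m$, we have $\Phi>C_0$. Where $v>m$, (2.6) gives $\Phi\le C_0+2$. Hence $(v-m)\Phi\le(C_0+2)|v-m|$, and (2.7) with $w=v-m$ bounds $v$ in $W^{2,1}_2(Q_{7/8})$.

For $|\zeta|\le1/16$, put $w=v(\cdot+\zeta)-v$. The bound just proved gives $\|w\|_{L^2(Q_{3/4})}\le C|\zeta|$, and (2.6) gives $w\,LL^*w\le|\zeta|^\lambda|w|$. We apply (2.7) again. Since $W^{2,1}_2$ is embedded in $L^6$ for $d\le3$,

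$$\|v(\cdot+\zeta)-v\|_{L^6(Q_{5/8})}\le C|\zeta|^\lambda.$$

Consequently, for $\xi\in Q_{1/2}$ and $\rho\le1/32$, the mean oscillation of $v$ on $Q_\rho(\xi)$ is at most $C\rho^{\lambda-n/6}\le C\rho^{1/15}$. Campanato's criterion gives (A).

(B) Fix $(x_0,t_0)\in Q_{1/2}$. For $\rho\le1/2$, set $v_\rho(x,t)=(2\rho)^{-4}v(x_0+\rho x,t_0+\rho^2t)$. These functions satisfy (2.6) and $v_\rho LL^*v_\rho\le-C_2|v_\rho|/16$.

Suppose that $|v_\rho|\le1$ in $Q_1$, as is the case for $\rho=1/2$. Then (2.7) gives $\|v_\rho\|_{L^1(Q_{1/2})}\le C/C_2$. If $C_2$ is large, this and (A) imply $|v_\rho|\le1/16$ in $Q_{1/2}$, that is, $|v_{\rho/2}|\le1$ in $Q_1$. By induction, $v(x_0,t_0)=0$. □

**Definition 1.** A cylinder $Q_R(\xi)\subset Q$ is *singular* if, for some $p\in\{-\mu,\mu\}$, we have $\bar\varphi=p$ and $a+R\le\bar u\le b-R$ almost everywhere in it. The union of all singular cylinders is denoted by $\mathcal S$.

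In a singular cylinder, the adjoint equation reduces to

$$H(x,t,\bar y)=0,\qquad H(x,t,y):=y-pf_y(x,t,y)-y_d(x,t).\tag{2.8}$$

The cylinder lies in $Z$, so $H_y(\bar y)=k\ge\delta$ there. By the implicit function theorem, $\bar y$ is bounded in $W^{3,\infty}$ and $\bar u=L\bar y+f(\bar y)$ is bounded in $W^{1,\infty}$, uniformly over all singular cylinders.

**Theorem 2.3.** *There is $\kappa\in(0,1/20]$, depending only on $d$, such that the following holds for all small $R>0$. Outside a set of measure at most $CR^\kappa$, every $\xi\in Q$ satisfies $Q_R(\xi)\subset Q$ and at least one of these conditions:*

(i) *$||\bar\varphi(\xi)|-\mu|\ge R^5$;*

(ii) *$\langle|\bar u-u^*|\rangle_{Q_R(\xi)}\le CR^{1/4}$ for some $u^*\in V$;*

(iii) *$Q_R(\xi)$ is singular.*

*Proof.* Put $r=2R$ and $D=r^{1/20}$. We discard the points with $Q_D(\xi)\not\subset Q$, which have measure at most $CD$. If $Q_r(\xi)$ does not meet $Z$, then (ii) holds by connectedness.

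It remains to consider, for each $p$, the points $\xi$ such that $Q_r(\xi)$ meets $Z\cap\{\bar\varphi=p\}$. Set $\psi=\bar\varphi-p$. For small $r$, Lemma 2.1 and uniform continuity give, in $Q_D(\xi)$,

$$k\ge\delta/2,\qquad a\le\bar u\le b,\qquad|\psi|=||\bar\varphi|-\mu|\le1.$$

*Step 1. The equation for $\psi$.* Applying $L$ to $L^*\psi=\bar y-y_d-f_y(\bar y)\bar\varphi$ and using (1.1), we obtain

$$LL^*\psi=k\bar u-g,\tag{2.9}$$

where

$$g=kf+Ly_d+f_yL\bar\varphi-2\nabla[f_y(\bar y)]\cdot\nabla\bar\varphi+\bar\varphi\big(\partial_tf_y-\Delta_xf_y-2\nabla_xf_{yy}\cdot\nabla\bar y-f_{yyy}|\nabla\bar y|^2\big).$$

We apply interior $W^{2,1}_q$ estimates to $\bar y$ and $\bar\varphi$, and then Schauder estimates to $\bar\varphi$, on the rescaled cylinder $Q_D(\xi)$. They show that the $\lambda$-Hölder seminorms of $k$, $g$ and $g/k$ in $Q_{D/2}(\xi)$ are at most $CD^{-3}$.

By (2.3), $\psi$ therefore satisfies (2.6) in $Q_{D/2}(\xi)$, with right-hand side multiplied by $\Lambda=Cr^{-3/20}$. Let $M(\rho)=\sup_{Q_\rho(\xi)}|\psi|$. For $\rho\le D/2$ and $\xi',\xi''\in Q_{\rho/2}(\xi)$, Lemma 2.2 (A) gives, after scaling,

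$$|\psi(\xi')-\psi(\xi'')|\le C_1\big(M(\rho)+\Lambda\rho^{4+\lambda}\big)\big(|\xi'-\xi''|/\rho\big)^{1/15}.\tag{2.10}$$

*Step 2. Points with $M(r)\le r^{9/2}$.* The oscillation of $g/k$ in $Q_r(\xi)$ is at most $r^{1/4}$. Suppose that $(g/k)(\xi)\le a+2r^{1/4}$. With a cut-off function $\chi$ for $Q_R(\xi)$ in $Q_r(\xi)$, (2.9) yields

$$\int\chi k(\bar u-a)=\int\psi\,LL^*\chi+\int\chi k\,(g/k-a)\le Cr^{n+1/4}.$$

Since $\bar u\ge a$, condition (ii) follows. The case $(g/k)(\xi)\ge b-2r^{1/4}$ is symmetric.

In the remaining case, $a+r^{1/4}\le g/k\le b-r^{1/4}$ in $Q_r(\xi)$. Then (2.3) and (2.9) give $\psi LL^*\psi\le-\frac\delta2r^{1/4}|\psi|$. Rescale $r^{-9/2}\psi$ from $Q_r(\xi)$ to $Q_1$. Lemma 2.2 (B) applies, because $\Lambda r^{\lambda-1/2}\le1$ and $\frac\delta2r^{-1/4}\ge C_2$ for small $r$. Hence $\psi=0$ and $\bar u=g/k$ in $Q_R(\xi)$, which gives (iii).

*Step 3. The other points.* If $|\psi(\xi)|\ge r^5$, then (i) holds. Let $E$ be the set of points still under consideration. They satisfy $|\psi(\xi)|<r^5$ and $M(r)>r^{9/2}$. We must bound $|E|$.

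Put $\rho_i=4^ir$, and let $m$ be the largest integer with $\rho_m\le r^{19/20}$. For small $r$,

$$\Lambda\rho_m^{4+\lambda}\le r^{9/2},\qquad\frac{M(\rho_m)}{M(\rho_0)}\le r^{-9/2}\le4^{100m}.$$

So, for each $\xi\in E$, at least $m/2$ indices $0\le i<m$ satisfy $M(\rho_{i+1})\le4^{200}M(\rho_i)$.

For such an index, take $\xi'$ in the closure of $Q_{\rho_i}(\xi)$ with $|\psi(\xi')|=M(\rho_i)$. By (2.10) with $\rho=\rho_{i+1}$, there is $c_1=c_1(d)\in(0,1/2)$ such that $|\psi|\ge M(\rho_i)/2>r^5$ in $Q_{2c_1\rho_i}(\xi')$. This cylinder does not meet $E$. Hence $Q_{c_1\rho_i}(\xi')$ is contained in $Q_{2\rho_i}(\xi)\cap E_i$, where

$$E_i=\{\xi'':c_1\rho_i\le\operatorname{dist}(\xi'',E)\le2\rho_i\}.$$

The sets $E_i$ have overlap bounded in terms of $d$, and they lie in a fixed bounded set $U\supset Q$. Let $\mathcal M$ be the maximal operator over centered cylinders. By Fubini's theorem and the weak $(1,1)$ inequality, if $|E|>0$,

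$$cm|E|\le\sum_i\int_E\langle\chi_{E_i}\rangle_{Q_{2\rho_i}(\xi)}\,d\xi=\sum_i\int_{E_i}\langle\chi_E\rangle_{Q_{2\rho_i}(\xi)}\,d\xi\le C\int_U\mathcal M\chi_E\le C|E|\Big(1+\log\frac{|U|}{|E|}\Big).$$

Here $c$ and $C$ depend only on $d$. Since $4^{m+1}>r^{-1/20}$, we conclude that $|E|\le Cr^\kappa$ with $\kappa=\kappa(d)>0$. □

## 3 Numerical Approximation

Let $\{\mathbb K_h\}$ be a regular, quasi-uniform family of triangulations of $\bar\Omega$, with nodes $x_i$ and nodal basis $e_i$. Let $0=t_0<\dots<t_{N_\tau}=T$ be a quasi-uniform time grid, with $I_j=(t_{j-1},t_j)$, $\tau_j=|I_j|$ and $\tau=\max_j\tau_j$. We denote by $\hat t_j$ and $\chi_j$ the midpoint and the characteristic function of $I_j$, and write $\sigma=(h,\tau)$. We always take $h$ small and assume:

**(A3)** $ch^2\le\tau\le Ch$.

The next condition is used only where it is mentioned.

**(M)** There is a fixed partition of $\Omega$ into finitely many open simplices $\Omega_m$, each subdivided by $\mathbb K_h$. The elements in each $\Omega_m$ belong to a triangulation of $\mathbb R^d$ that is invariant under all translations taking a node to a node.

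Condition (M) holds for the uniform refinements of any coarse triangulation: halving for $d=1$, red refinement for $d=2$, and Freudenthal's subdivision [3] for $d=3$.

### 3.1 Approximation of the State Equation

Let $Y_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and let $\mathcal Y_\sigma=\{\sum_jz_j\chi_j:z_j\in Y_h\}$. We denote by $I_h$ the nodal interpolation and by $P_h$ the $L^2$ projection onto $Y_h$. On quasi-uniform meshes, $P_h$ is uniformly bounded in $L^1$ and $L^\infty$ [12]. For $w,z\in\mathcal Y_\sigma$, with $w_0=z_{N_\tau+1}=0$, set

$$B(w,z)=\sum_j\int_\Omega(w_j-w_{j-1})z_j\,dx+(\nabla w,\nabla z)=\sum_j\int_\Omega w_j(z_j-z_{j+1})\,dx+(\nabla w,\nabla z).$$

The discrete state $y_\sigma=y_\sigma(u)\in\mathcal Y_\sigma$ is defined by

$$B(y_\sigma,z)+(f(y_\sigma),z)=(u,z)+\int_\Omega y_0z_1\,dx\quad\text{for all }z\in\mathcal Y_\sigma.\tag{3.1}$$

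By [8, Lemma 3.1], which rests on [19], and by (A3), we have uniformly in $u\in U_{\rm ad}$

$$\|y_u-y_\sigma(u)\|\le Ch,\qquad\|y_u-y_\sigma(u)\|_{L^\infty(Q)}\le C|\log h|^3h^{\beta/2}.\tag{3.2}$$

### 3.2 Approximation of the Control Problem

Let $\{\omega_i\}$ be either the characteristic functions of the elements, as in [8], or the full nodal basis $\{e_i\}$. In both cases, $\omega_i\ge0$ and $\sum_i\omega_i=1$. The set $\mathbb U_{\sigma,\rm ad}$ consists of the functions $u_\sigma=\sum_{i,j}u_{i,j}\omega_i\chi_j$ with $u_{\min}\le u_{i,j}\le u_{\max}$. We define

$$j_\sigma(u_\sigma)=\sum_{i,j}|u_{i,j}|\,(1,\omega_i\chi_j),\qquad\pi_\sigma v=\sum_{i,j}\frac{(v,\omega_i\chi_j)}{(1,\omega_i\chi_j)}\,\omega_i\chi_j.$$

For piecewise constant controls, $j_\sigma=j$. For piecewise linear ones, $j_\sigma$ is the quadrature used in [5], and $\pi_\sigma$ is a quasi-interpolant as in [4]. The operator $\pi_\sigma$ is self-adjoint, maps $U_{\rm ad}$ into $\mathbb U_{\sigma,\rm ad}$, and satisfies

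$$j(u_\sigma)\le j_\sigma(u_\sigma),\qquad j_\sigma(\pi_\sigma u)\le j(u),\qquad\|v-\pi_\sigma v\|\le Ch\|v\|_{H^1(Q)}.\tag{3.3}$$

We consider the problem

$$\min_{u_\sigma\in\mathbb U_{\sigma,\rm ad}}J_\sigma(u_\sigma):=\frac12\|y_\sigma(u_\sigma)-y_{d,\sigma}\|^2+\mu j_\sigma(u_\sigma)\tag{P$_\sigma$}$$

with one of two targets.

- The *standard target* is $y_{d,\sigma}=y_d$. With piecewise constant controls, this is exactly the scheme of [8].
- The *corrected target* is $y_{d,\sigma}=R_hy_d(t_j)$ on $I_j$. Here $R_hv\in I_hv+Y_h$ is defined by $\int_\Omega\nabla(R_hv-v)\cdot\nabla z\,dx=0$ for all $z\in Y_h$.

The energy estimate gives $\|R_hv-I_hv\|_{L^6(\Omega)}\le Ch\|v\|_{W^{2,\infty}(\Omega)}$. An inverse inequality then yields

$$\|R_hv-v\|_{L^\infty(\Omega)}\le Ch^{1/2}\|v\|_{W^{2,\infty}(\Omega)}.\tag{3.4}$$

Thus, for both targets, $y_{d,\sigma}-y_d$ is $O(h)$ in $L^2(Q)$ and $O(h^{1/2})$ in $L^\infty(Q)$.

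### 3.3 First-Order Optimality Conditions

Let $\bar u_\sigma$ be a local solution of (P$_\sigma$) with state $\bar y_\sigma$. Its adjoint state $\bar\varphi_\sigma\in\mathcal Y_\sigma$ solves

$$B(z,\bar\varphi_\sigma)+(f_y(\bar y_\sigma)\bar\varphi_\sigma,z)=(\bar y_\sigma-y_{d,\sigma},z)\quad\text{for all }z\in\mathcal Y_\sigma.\tag{3.5}$$

If $\bar\phi_{i,j}$ are the coefficients of $\pi_\sigma\bar\varphi_\sigma$, then varying one coefficient of the control shows that

$$\bar u_{i,j}\text{ minimizes }v\mapsto\bar\phi_{i,j}v+\mu|v|\text{ on }[u_{\min},u_{\max}].\tag{3.6}$$

For piecewise linear controls, we set $\tilde u_\sigma=\bar u_\sigma$. For piecewise constant controls, we set

$$\tilde u_\sigma=\sum_{i,j}\frac{(\bar u_\sigma,e_i\chi_j)}{(1,e_i\chi_j)}\,e_i\chi_j\in U_{\rm ad}.$$

The interior nodal values of this average are the entries of the normalized load vector. They are all that equation (3.1) uses of the control.

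## 4 Convergence and Error Estimates

### 4.1 State Error Estimates

We put $s=\beta/7$. The following lemma adapts the argument of [8, Theorems 4.1 and 4.2].

**Lemma 4.1.** *For small $h$, (P$_\sigma$) has a local solution $\bar u_\sigma$ such that*

$$\|y_{\bar u_\sigma}-\bar y\|_{L^\infty(Q)}<\varepsilon,\qquad J_\sigma(\bar u_\sigma)\le J_\sigma(\pi_\sigma\bar u),\tag{4.1}$$

*with $\varepsilon$ from (2.5). Every such local solution satisfies*

$$\|y_{\bar u_\sigma}-\bar y\|_{L^\infty(Q)}+\|\bar y_\sigma-\bar y\|_{L^\infty(Q)}+\|\bar\varphi_\sigma-\bar\varphi\|_{L^\infty(Q)}\le Ch^s.\tag{4.2}$$

*Proof.* For some $u\in U_{\rm ad}$, the mean value theorem gives $F(\pi_\sigma\bar u)-F(\bar u)=(\pi_\sigma\varphi_u-\varphi_u,\bar u)\le Ch$. If $u_\sigma\in\mathbb U_{\sigma,\rm ad}$ satisfies (4.1), then (2.5), (3.2) and (3.3) yield

$$c\|y_{u_\sigma}-\bar y\|^2\le J_\sigma(u_\sigma)-J(\bar u)+Ch\le F(\pi_\sigma\bar u)-F(\bar u)+Ch\le Ch.$$

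Interpolation with (2.1) gives $\|y_{u_\sigma}-\bar y\|_{L^\infty(Q)}\le Ch^{\beta/(2\beta+n)}\le Ch^s$.

To obtain existence, minimize $J_\sigma$ under the additional constraint $\|y_{u_\sigma}-\bar y\|_{L^\infty(Q)}\le\varepsilon/2$. For small $h$, $\pi_\sigma\bar u$ is feasible, and the bound just proved shows that the constraint is inactive at a minimizer.

The second term in (4.2) is estimated by (3.2). For the third, let $\varphi$ be the continuous adjoint state for the control $\bar u_\sigma$ and the target $y_{d,\sigma}$. The maximum principle gives $\|\varphi-\bar\varphi\|_{L^\infty(Q)}\le Ch^s$. Moreover, $\|\varphi-\bar\varphi_\sigma\|_{L^\infty(Q)}\le C|\log h|^3h^{\beta/2}$ by [8, Lemma 4.4], whose proof uses the target only through a bound for its norm. □

From now on, $\bar u_\sigma$ is any local solution satisfying (4.1). This covers the sequences considered in [8, Theorem 4.2] and, for affine $f$, all solutions of (P$_\sigma$).

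### 4.2 The Discrete Solution on a Singular Arc

In this subsection, $Q_\rho=Q_\rho(\xi_0)$, where $Q_R$ is singular and $h^{s/6}\le R\le1$. In particular, $h+\sqrt\tau\ll R$. Constants do not depend on $h$, $R$ or $\xi_0$.

**Definition 2.** A *comparison pair with defect* $\nu\le Ch^{1/2}$ consists of functions $\hat y\in\mathcal Y_\sigma$ and $\hat u:Q_R\to[a+R/2,b-R/2]$ with the following properties.

- $|\hat y|\le C$ in $Q$, and $|\hat y-\bar y|\le Ch^{1/2}$ in $Q_{R/2}$.
- $\hat u$ has Lipschitz constant at most $C$ in each set $Q_R\cap(\Omega\times I_j)$.
- For all $z\in\mathcal Y_\sigma$ supported in $Q_{R/2}$,

$$|B(\hat y,z)+(f(\hat y)-\hat u,z)|\le\nu\|z\|_{L^1(Q)},\qquad|(\hat y-pf_y(\hat y)-y_{d,\sigma},z)|\le Ch^3\|z\|_{L^1(Q)}.\tag{4.3}$$

Define $\vartheta=(\tau_{j-1}-\tau_j)/(2\tau_j)$ on $I_j$ for $j\ge2$, and $\vartheta=0$ on $I_1$.

**Lemma 4.2.** *A comparison pair exists in each of the following cases.*

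(A) *The target is standard, (M) holds, $Q_R\subset\Omega_m\times I$ for some $m$, and $|\vartheta\,\partial_t\bar y|\le R/2$ in $Q_R$. Then we can take $\hat u=\bar u+\vartheta\,\partial_t\bar y$ and $\nu=Ch$.*

(B) *The target is corrected, and either $\mu=0$ or $f_y$ is constant. Then we can take $\hat u=\bar u$ and $\nu=Ch^{1/2}$.*

*Proof.* (A) Let $q$ be a quadratic polynomial in $x$. A translation changes $q$ by an affine function, so $I_hq-q$ is periodic on the invariant triangulation of $\mathbb R^d$. The translates of $e_i$ sum to one. Folding the integrals onto a period cell therefore gives

$$\int\nabla(I_hq-q)\cdot\nabla e_i\,dx=0,\qquad\int(I_hq-q)e_i\,dx=(M_h:D^2q)\int e_i\,dx,\tag{4.4}$$

with a matrix $M_h=O(h^2)$ independent of $i$ and $q$. With $H$ from (2.8), set

$$v_j(x)=-M_h:D_x^2\bar y(x,\hat t_j)-\frac{\tau_j^2}{24}\,\frac{H_{tt}}{H_y}\big(x,\hat t_j,\bar y(x,\hat t_j)\big).$$

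Then $|v_j|+|\nabla v_j|\le Ch^2$ and $|v_j-v_{j-1}|\le Ch\tau$. Let $\hat y_j(x_i)=\bar y(x_i,\hat t_j)+v_j(x_i)$ if $(x_i,\hat t_j)\in Q_{3R/4}$, and let the other nodal values be zero.

It suffices to check (4.3) for $z=e_i\chi_j$. Let $q$ be the quadratic Taylor polynomial of $\bar y(\cdot,\hat t_j)$ at $x_i$. On the support of $e_i$, we have $\hat y_j=I_hq+v_j(x_i)+O(h^3)$. The first identity in (4.4) and an inverse inequality give

$$\int\nabla\hat y_j\cdot\nabla e_i\,dx=\big(-\Delta\bar y(x_i,\hat t_j)+O(h)\big)\int e_i\,dx.$$

Since $(\hat t_j-\hat t_{j-1})/\tau_j=1+\vartheta$, we also have $(\hat y_j-\hat y_{j-1})/\tau_j=(1+\vartheta)\partial_t\bar y+O(h)$. Together with $\bar u=L\bar y+f(\bar y)$, this proves the first inequality in (4.3).

Taylor expansion in $t$ and then in $y$, using (2.8), gives on the support of $e_i$

$$\frac1{\tau_j}\int_{I_j}H(x,t,\hat y_j)\,dt=H_y\cdot\big(I_hq-q+v_j(x_i)\big)+\frac{\tau_j^2}{24}H_{tt}+O(h^3),$$

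where $H_y$ and $H_{tt}$ are evaluated at $(x_i,\hat t_j,\bar y(x_i,\hat t_j))$. By (4.4) and the choice of $v_j$, the explicit terms have zero integral against $e_i$. This proves the second inequality.

(B) Here $pf_y$ is a constant, and $\bar y=y_d+pf_y$ in $Q_R$. Let $\hat y_j=R_hy_d(t_j)+pf_y$ at the interior nodes. The second expression in (4.3) vanishes. In the first, $z$ is integrated against the function given on $I_j$ by

$$R_h\frac{y_d(t_j)-y_d(t_{j-1})}{\tau_j}-\partial_ty_d-\Delta\big(y_d(t_j)-y_d\big)+f(\hat y)-f(\bar y).$$

This is $O(h^{1/2})$ by (3.4) and (A2). □

We will use the weights

$$\eta_{\xi',r}(x,t)=\exp\Big(-\sqrt{1+|x-x'|^2/r^2}-\frac{|t_j-t'|}{r^2+\tau}\Big)\quad\text{for }t\in I_j,\qquad\xi'=(x',t').$$

If $\eta$ is a positive multiple of such a weight or of its reciprocal, then

$$|\nabla\eta|\le r^{-1}\eta,\qquad|D_x^2\eta|\le Cr^{-2}\eta,\qquad\eta_{j\pm1}\le C\eta_j,\qquad|\eta_{j\pm1}-\eta_j|\le C\tau r^{-2}\eta_j.$$

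We write $\|v\|_\eta=\|\eta^{1/2}v\|$. For $v\in\mathcal Y_\sigma$, we set $v^\eta=P_h(\eta v)\in\mathcal Y_\sigma$.

**Lemma 4.3.** *If $h/r$ is sufficiently small, then every $v\in\mathcal Y_\sigma$ satisfies*

$$\|\eta v-v^\eta\|_{1/\eta}+h\|\nabla(\eta v-v^\eta)\|_{1/\eta}\le Ch^2\big(r^{-1}\|\nabla v\|_\eta+r^{-2}\|v\|_\eta\big)\le C\frac hr\|v\|_\eta,\tag{4.5}$$

$$\|\eta v-v^\eta\|_{L^1(Q)}\le C\frac hr\|\eta v\|_{L^1(Q)}.\tag{4.6}$$

*The same estimates hold with $I_h(\eta v)$ in place of $v^\eta$.*

*Proof.* On each element, $\eta$ varies by a relative amount $O(h/r)$, and $|D_x^2(\eta v)|\le C\eta(r^{-1}|\nabla v|+r^{-2}|v|)$. Interpolation and inverse estimates give the assertions for $I_h(\eta v)$. The $L^1$ stability of $P_h$ then gives (4.6).

Let $w=v^\eta-I_h(\eta v)$, so that $(w,z)=(\eta v-I_h(\eta v),z)$ for $z\in\mathcal Y_\sigma$. Choose $z=I_h(w/\eta)$. The interpolation estimate for the weight $1/\eta$ gives $\|z-w/\eta\|_\eta\le C(h/r)\|w\|_{1/\eta}$. Hence $\|w\|_{1/\eta}\le C\|\eta v-I_h(\eta v)\|_{1/\eta}$. An inverse inequality completes the proof of (4.5). □

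The next theorem is the main step.

**Theorem 4.4.** *Let $(\hat y,\hat u)$ be a comparison pair with defect $\nu$, and let $r=R/(200|\log h|)$. Then*

$$h^{-2}\big\langle|\bar y_\sigma-\hat y|^2\big\rangle_{Q_r}^{1/2}+\big\langle|\tilde u_\sigma-\hat u|^2\big\rangle_{Q_r}^{1/2}\le C\Big(\nu+\frac hr\Big).$$

*Proof.* *Step 1. Error equations.* Let $w=\bar y_\sigma-\hat y$, and let $\psi\in\mathcal Y_\sigma$ have the values $\bar\varphi_\sigma-p$ at the interior nodes. Both functions are uniformly bounded. By (4.2), $|\psi|\le Ch^s$ in $Q_{R/2}$. In that cylinder,

$$\bar y_\sigma-pf_y(\bar y_\sigma)-\big(\hat y-pf_y(\hat y)\big)=k_\sigma w,\qquad\delta/2\le k_\sigma\le C,$$

because $\bar y_\sigma$ and $\hat y$ are uniformly close to $\bar y$ and $k\ge\delta$. Outside $Q_{R/2}$, we put $k_\sigma=\delta$ and $\hat u=0$.

Let $\zeta$ equal $h^{-2}$ outside $Q_{R/4}$ and zero inside. For all $z\in\mathcal Y_\sigma$, we have

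$$|B(w,z)-(\bar u_\sigma-\hat u,z)|\le C(|w|+\nu+\zeta,|z|),\tag{4.7}$$

$$|B(z,\psi)-(k_\sigma w,z)|\le C(|\psi|+h^3+\zeta,|z|).\tag{4.8}$$

For $z$ supported in $Q_{R/2}$, this follows from (3.1), (3.5) and (4.3). For general $z$, split off the part $z'$ made of the basis functions with $(x_i,\hat t_j)\notin Q_{R/3}$. By (A3) and inverse inequalities, it contributes at most $Ch^{-2}\|z'\|_{L^1(Q)}\le C(\zeta,|z|)$.

*Step 2. Weighted bounds for $\psi$.* Let $\psi_{i,j}$ be the coefficients of $\pi_\sigma\psi$, and set

$$\Psi=\sum_{i,j}|\psi_{i,j}|\,\omega_i\chi_j,\qquad\Xi=|w|+h^3+\zeta.$$

Let $\eta$ be any of the weights above, with a radius $\rho\in[K_0h,1]$, where $K_0$ is a large constant. We take $z=\psi^\eta$ in (4.8). The projection drops out of the time part of $B(\psi^\eta,\psi)$, which equals

$$\sum_j\int_\Omega\eta_j\psi_j(\psi_j-\psi_{j+1})\,dx\ge\frac12\sum_j\int_\Omega\eta_j(\psi_j^2-\psi_{j+1}^2)\,dx\ge-C\rho^{-2}\|\psi\|_\eta^2.$$

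By (4.5), the space part is at least $\|\nabla\psi\|_\eta^2-C\rho^{-1}\|\psi\|_\eta\|\nabla\psi\|_\eta$. Hence

$$\|\nabla\psi\|_\eta^2\le C\|\Xi\|_\eta\|\psi\|_\eta+C\rho^{-2}\|\psi\|_\eta^2.\tag{4.9}$$

The local Poincaré inequality gives $\|\psi\|_\eta\le\|\Psi\|_\eta+Ch\|\nabla\psi\|_\eta$. Inserting (4.9) and fixing $K_0$ large enough, we get

$$\|\psi\|_\eta\le C\|\Psi\|_\eta+Ch^2\|\Xi\|_\eta.\tag{4.10}$$

From now on, $\eta$ is the multiple of $\eta_{\xi_0,r}$ with $\int_Q\eta=1$. By the choice of $r$,

$$\eta\ge cr^{-n}\text{ in }Q_r,\qquad\eta\le Cr^{-n}h^{50}\le h^{40}\text{ outside }Q_{R/4}.\tag{4.11}$$

Define

$$S=\int_Q\eta\Psi\,dx\,dt,\qquad\mathcal E^2=\|w\|_\eta^2+RS+h^6,\qquad\ell=(h^s/R)^{1/4}.$$

Then $\ell\ge h$ and $\ell/r\le Ch^{s/24}|\log h|\to0$. We have $\|\Xi\|_\eta\le C\mathcal E$. Since $\Psi\le Ch^s$ in $Q_{R/4}$, we also have $\|\Psi\|_\eta^2\le Ch^sS+Ch^{40}\le C\ell^4\mathcal E^2$. Now (4.10) and (4.9) give $\|\psi\|_\eta\le C\ell^2\mathcal E$ and $\|\nabla\psi\|_\eta\le C\ell\mathcal E$. Therefore

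$$N:=r^{-1}\|\nabla\psi\|_\eta+r^{-2}\|\psi\|_\eta\le C\frac\ell r\,\mathcal E.\tag{4.12}$$

*Step 3. An $L^1$ bound for $\psi$.* For $\xi\in Q$, we apply (4.10) with the weight $\eta_\xi:=\eta_{\xi,K_0h}$. By (A3), it decays exponentially on the scales $h$ in space and $\tau$ in time. Fix points $\xi_{i,j}\in\operatorname{supp}\omega_i\times I_j$. An inverse inequality on the cell containing $\xi$ and the bound of the Euclidean norm by the sum norm give

$$|\psi(\xi)|\le C\sum_{i,j}\eta_\xi(\xi_{i,j})^{1/2}|\psi_{i,j}|+Ch^2(h^d\tau)^{-1/2}\|\Xi\|_{\eta_\xi}.$$

We have $\eta(\xi)\le C\eta(\xi')\exp(|x-x'|/r+|t-t'|/r^2)$, with $h\ll r$ and $\tau\ll r^2$. Consequently,

$$\int_Q\eta(\xi)\eta_\xi(\xi')\,d\xi\le\int_Q\eta(\xi)\eta_\xi(\xi')^{1/2}\,d\xi\le Ch^d\tau\,\eta(\xi').$$

We multiply the pointwise bound by $\eta(\xi)$ and integrate, using the Cauchy–Schwarz inequality for the last term. The result is

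$$\|\eta\psi\|_{L^1(Q)}\le CS+Ch^2\|\Xi\|_\eta\le CR^{-1}\mathcal E^2+Ch^2\mathcal E.\tag{4.13}$$

*Step 4. Use of optimality.* Write

$$(\bar u_\sigma-\hat u,\eta\psi)=\sum_{i,j}\big((\bar u_{i,j}-\hat u)\eta\psi,\omega_i\chi_j\big).$$

If $\omega_i\chi_j$ is supported in $Q_{R/2}$, then $\psi_{i,j}=\bar\phi_{i,j}-p$. By (3.6), $\psi_{i,j}>0$ implies $\bar u_{i,j}\le a$, and $\psi_{i,j}<0$ implies $\bar u_{i,j}\ge b$. Hence

$$\big(\bar u_{i,j}-\hat u(\xi_{i,j})\big)\psi_{i,j}\le-\frac R2|\psi_{i,j}|.$$

Freezing $\hat u$ and $\eta$ at $\xi_{i,j}$ changes $(\bar u_{i,j}-\hat u)\eta$ by at most $C(h/r)\eta$ on that support. The remaining indices are handled by (4.11). We obtain

$$(\bar u_\sigma-\hat u,\eta\psi)\le-cRS+C\frac hr\|\eta\psi\|_{L^1(Q)}+Ch^{40}.\tag{4.14}$$

*Step 5. The state estimate.* We claim that

$$|B(w,\psi^\eta)-B(w^\eta,\psi)|\le CN\|w\|_\eta.\tag{4.15}$$

The time parts differ by $\sum_{j<N_\tau}\int_\Omega w_j(\eta_j-\eta_{j+1})\psi_{j+1}\,dx$, which is bounded by $Cr^{-2}\|w\|_\eta\|\psi\|_\eta$. For the space parts, integration by parts gives

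$$(\nabla w,\nabla(\eta\psi))-(\nabla(\eta w),\nabla\psi)=-(w,2\nabla\eta\cdot\nabla\psi+\psi\Delta\eta),$$

which is bounded by $CN\|w\|_\eta$. Finally, by (4.5) and an inverse inequality,

$$|(\nabla w,\nabla(\eta\psi-\psi^\eta))|+|(\nabla(\eta w-w^\eta),\nabla\psi)|\le ChN\|\nabla w\|_\eta+Cr^{-1}\|w\|_\eta\|\nabla\psi\|_\eta\le CN\|w\|_\eta.$$

This proves (4.15).

We now use (4.5), (4.8) with $z=w^\eta$, (4.15), (4.7) with $z=\psi^\eta$, and (4.6):

$$\begin{aligned}\frac\delta4\|w\|_\eta^2\le(k_\sigma w,w^\eta)&\le B(w,\psi^\eta)+C(N+h^3)\mathcal E\\&\le(\bar u_\sigma-\hat u,\eta\psi)+C(N+h^3)\mathcal E+C\Big(\nu+\frac hr\Big)\|\eta\psi\|_{L^1(Q)}.\end{aligned}$$

Inserting (4.12)–(4.14), we arrive at

$$\mathcal E^2\le C\Big(\frac\ell r+\frac{\nu+h/r}R\Big)\mathcal E^2+Ch^2\Big(\nu+\frac hr\Big)\mathcal E.$$

The first bracket tends to zero with $h$, because $R\ge h^{1/42}$. Hence

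$$\|w\|_\eta\le\mathcal E\le Ch^2(\nu+h/r).\tag{4.16}$$

*Step 6. The control estimate.* Let $v\in\mathcal Y_\sigma$ have the values $v_{i,j}=(\tilde u_\sigma-\hat u)(x_i,\hat t_j)$ at the interior nodes. The Lipschitz bound for $\hat u$ and (4.11) give $\|v-(\tilde u_\sigma-\hat u)\|_\eta\le Ch$.

Take $z=I_h(\eta v)$, for which $\|z\|_{1/\eta}\le C\|v\|_\eta$. Up to an error $Ch\|v\|_\eta$, the quantity $(\bar u_\sigma-\hat u,z)$ equals $(v,z)$ for piecewise linear controls. For piecewise constant controls, it equals $\sum_{i,j}\eta_j(x_i)v_{i,j}^2(1,e_i\chi_j)$ up to the same error, by the definition of $\tilde u_\sigma$. Both expressions are at least $c\|v\|_\eta^2$.

On the other hand, (A3) and inverse inequalities give $|B(w,z)|\le Ch^{-2}\|w\|_\eta\|v\|_\eta$. So (4.7) and (4.16) imply $\|v\|_\eta\le C(\nu+h/r)$. The theorem follows from the lower bound in (4.11). □

### 4.3 Control Error Estimates

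**Theorem 4.5.** *Assume (A1)–(A3). Let $\bar u$ be a local solution of (P) satisfying (2.4), and let $\bar u_\sigma$ be local solutions of (P$_\sigma$) satisfying (4.1). Suppose that one of the following holds.*

(A) *The target is standard, (M) holds, and the time step is constant.*

(B) *The target is corrected, and either $\mu=0$ or $f_y$ is constant.*

*Then, with $\beta$ from (2.1) and $\kappa=\kappa(d)>0$ from Theorem 2.3, we have for small $h$*

$$\|\tilde u_\sigma-\bar u\|_{L^1(Q)}\le Ch^{\beta\kappa/42}.$$

*Proof.* Apply Theorem 2.3 with $R=h^{s/6}=h^{\beta/42}$. The exceptional set contributes at most $CR^\kappa$. In case (A), we also discard the points for which $Q_R(\xi)$ is not contained in a single set $\Omega_m\times I$. They have measure at most $CR$.

*Points of type* (i). The value $\tilde u_\sigma(\xi)$ is a convex combination of coefficients $\bar u_{i,j}$ of neighboring cells. By (2.1) and (4.2), the corresponding numbers $\bar\phi_{i,j}$ differ from $\bar\varphi(\xi)$ by at most $Ch^s=CR^6<R^5$. So (2.2) and (3.6) give $\tilde u_\sigma(\xi)=\bar u(\xi)$.

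*Points of type* (ii). The function $\bar u_\sigma-u^*$ does not change sign in $Q_R(\xi)$. This is clear if $u^*$ is a control bound. If $u^*=0$ and $\mu>0$, it follows from (3.6), since the relevant numbers $\bar\phi_{i,j}$ differ from each other by less than $2\mu$.

Let $\chi$ be a cut-off function for $Q_{R/2}(\xi)$ in $Q_R(\xi)$. By (1.1) and (4.2),

$$|(\bar u_\sigma-\bar u,\chi)|\le|(y_{\bar u_\sigma}-\bar y,L^*\chi)|+|(f(y_{\bar u_\sigma})-f(\bar y),\chi)|\le CR^{n+4}.$$

Hence $\int\chi|\bar u_\sigma-u^*|=|(\bar u_\sigma-u^*,\chi)|\le CR^{n+1/4}$. Nodal averaging preserves constants and is locally stable in $L^1$. Thus $\langle|\tilde u_\sigma-\bar u|\rangle_{Q_{R/4}(\xi)}\le CR^{1/4}$.

*Points of type* (iii). Lemma 4.2 provides a comparison pair with $\hat u=\bar u$. Theorem 4.4 gives $\langle|\tilde u_\sigma-\bar u|\rangle_{Q_r(\xi)}\le Ch^{1/2}$.

Cover the points of type (ii) by cylinders $Q_{R/4}(\xi)$, and those of type (iii) by cylinders $Q_r(\xi)$. In each case we take the centers from a maximal separated subset, so the overlap is bounded. Summation gives

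$$\|\tilde u_\sigma-\bar u\|_{L^1(Q)}\le C\big(R^\kappa+R^{1/4}+h^{1/2}\big)\le CR^\kappa.\qquad\square$$

Inside the singular arcs, we obtain a much higher order and identify the error caused by variable time steps.

**Theorem 4.6.** *Assume (A1)–(A3), (2.4), (4.1) and (M), and use the standard target. Let $\mathcal K$ be a compact subset of $\mathcal S\cap(\Omega_m\times I)$ for some $m$. There are $c_{\mathcal K},C_{\mathcal K}>0$ such that, if $|\vartheta|\le c_{\mathcal K}$ and $h$ is small,*

$$\|\tilde u_\sigma-\bar u-\vartheta\,\partial_t\bar y\|_{L^2(\mathcal K)}\le C_{\mathcal K}\,h|\log h|.$$

*Proof.* By compactness, there is a fixed $R\in(0,1]$ such that, for all $\xi\in\mathcal K$, the cylinder $Q_R(\xi)$ is singular and lies in $\Omega_m\times I$. Choose $c_{\mathcal K}$ so that $c_{\mathcal K}|\partial_t\bar y|\le R/2$ in these cylinders. Apply Lemma 4.2 (A) and Theorem 4.4. Then sum the squared estimates over a covering of $\mathcal K$ by cylinders $Q_r(\xi)$ with bounded overlap. □

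**Remark 1.** For constant time steps, the local error is thus $O(h|\log h|)$. If the steps alternate with a fixed ratio close to but different from one, then $|\vartheta|$ is bounded away from zero on $\mathcal K$. In that case $\tilde u_\sigma$ does not converge strongly on $\mathcal K$, unless $\partial_t\bar y=0$ almost everywhere there.

## 5 Examples

Let $\Omega=(0,1)$, $T=1$, $f=0$, $y_0=0$ and $y_d=t\,q(x)$. Condition (2.4) holds, and we use the standard target.

**A singular arc with $\mu>0$.** Take $q=\sin\pi x$ and $u_{\max}=-u_{\min}=20$. Then $u_d=Ly_d=(1+\pi^2t)\sin\pi x$ lies in $(0,20)$ throughout $Q$. From $J(\bar u)\le J(u_d)\le C\mu$, we get $\|\bar\varphi\|_{L^\infty(Q)}\le C\|\bar y-y_d\|\le C\sqrt\mu$.

The function $\psi=\bar\varphi+\mu$ solves $LL^*\psi=\bar u-u_d$. Near a given compact set $\mathcal K\subset Q$, (2.3) therefore gives $\psi LL^*\psi\le-c|\psi|$, with $c$ independent of $\mu$. Choose $r$ small, and then $\mu$ so small that $|\psi|\le r^{9/2}$. Lemma 2.2 (B), scaled as in the proof of Theorem 2.3, shows that $\psi=0$ near $\mathcal K$.

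Thus $\mathcal K\subset\mathcal S$, and (H) fails. With uniform meshes, Theorems 4.5 and 4.6 apply. Since $\partial_t\bar y=\sin\pi x$ on $\mathcal K$, slightly alternating time steps prevent strong convergence.

In the next two examples, $\mu=0$, so that $\bar u=Ly_d$. Let $A_h$ be the discrete negative Laplacian on $Y_h$. The $L^2$ projection of $y_d$ onto $\mathcal Y_\sigma$ equals $\hat t_jP_hq$ on $I_j$. It is the discrete state of $u_\sigma$ exactly when

$$P_hu_\sigma|_{I_j}=\frac{\hat t_j-\hat t_{j-1}}{\tau_j}P_hq+\hat t_jA_hP_hq\quad\text{for all }j,\qquad\hat t_0:=0.\tag{5.1}$$

If some admissible control satisfies (5.1), then the solutions of (P$_\sigma$) are precisely the admissible controls that do.

**Piecewise constant controls need averaging.** Keep $q=\sin\pi x$ and the bounds $\pm20$, and use uniform meshes. The functions $P_hq$, $A_hP_hq$ and $P_h\pi_\sigma q$ are multiples of $I_hq$, with factors tending to $1$, $\pi^2$ and $1$. So, for small $h$, (5.1) has a piecewise constant solution bounded by $12$. Adding $+1$ and $-1$ on alternate elements does not change $P_hu_\sigma$. We obtain two sequences of discrete solutions at $L^1$ distance one, and they cannot both converge to $\bar u$.

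**Condition (M) cannot be dropped.** Take $q=x(1-x)$, piecewise linear controls and constant time steps. Let the element lengths repeat the pattern $h/2,h/2,h$. Put $v_h=P_hq-I_hq$. Then $A_hP_hq=P_h2+A_hv_h$ and $\|v_h\|_{L^\infty(\Omega)}\le Ch^2$. The right-hand side of (5.1) is therefore uniformly bounded. We fix $u_{\max}=-u_{\min}$ so large that both this function and $\bar u=q+2t$ are admissible.

If the elements adjacent to $x_i$ have lengths $h'$ and $h''$, then

$$\frac{\int v_he_i\,dx}{\int e_i\,dx}=\frac{\int(q-I_hq)e_i\,dx}{\int e_i\,dx}=\frac{h'^2-h'h''+h''^2}6.$$

In every interior period of the mesh, this takes both values $h^2/24$ and $h^2/8$. Hence $\|v_h'\|_{L^2(\Omega)}\ge ch$, and

$$\|A_hv_h\|_{L^2(\Omega)}\ge\frac{\|v_h'\|^2_{L^2(\Omega)}}{\|v_h\|_{L^2(\Omega)}}\ge c.$$

By (5.1), $P_h\bar u_\sigma$ does not converge to $\bar u$ in $L^2(Q)$. Since the controls are uniformly bounded, no sequence of discrete solutions converges to $\bar u$ in $L^1(Q)$. With the corrected target on the same meshes, every such sequence converges, by Theorem 4.5 (B).
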